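# Sharp Thresholds for Exact Recovery in Gaussian Mixtures with a Growing Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the clusters of $n$ points drawn around $K$ unknown centers in $\mathbb R^p$ with standard Gaussian noise. The smallest sufficient separation $\Delta$ between centers was known with its sharp constant only for at most logarithmically many clusters. We determine it for any number $K=o(n)$ of clusters of comparable sizes. If the clusters have at least $s$ points and $p\gg\log n$, the threshold is
$$\Delta^2=4L\Big(1+\sqrt{1+p/(sL)}\Big),\qquad L=\log(nK).$$
In the remaining dimensions, it is the threshold for decoding the points when the centers are known. Ordinary $K$-means attains it in both cases.

When the clusters are known to have exactly equal sizes, $K\le\sqrt n$ and $p\gg\log n$, the threshold has the same form with $L=\log n$. Balanced $K$-means attains it. Ordinary $K$-means and its semidefinite relaxation do not, once $K$ grows polynomially.

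## 1 Introduction

We observe $X_i=\mu_{z_i}+E_i\in\mathbb R^p$ for $i=1,\dots,n$, where the $E_i$ are independent standard Gaussian vectors. The centers $\mu_1,\dots,\mu_K$ are unknown and at distance at least $\Delta$ from one another. The goal is to recover the partition defined by the labels $z_i$ without error. We consider two versions of this problem.

- **Clustering with unknown sizes.** Each cluster has at least $s$ and at most $O(s)$ points, but the exact sizes are not given.
- **Clustering with equal sizes.** Each cluster is known to have exactly $s=n/K$ points.

Our interest is in mixtures with many components, as in entity resolution, where there are far more clusters than $\log n$. We allow $K$ to grow at any sublinear rate, and we allow $p$ to exceed $n$.

Ndaoud [14] found the sharp threshold for two symmetric clusters. Chen and Yang [2] found it for $K=O(\log n/\log\log n)$ clusters, leaving larger $K$ open. For general $K$, Even, Giraud and Verzelen [5] determined its order of magnitude. Does the formula of [2] remain correct for many clusters? Is $K$-means optimal, including the constant? We show that the answers depend on whether the sizes are known.

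### 1.1 Unknown Sizes: The Regimes

The relevant signal-to-noise ratio is
$$J=\frac{\Delta^4}{8(\Delta^2+2p/s)}.\tag{1}$$
The term $2p/s$ accounts for estimating two centers from $s$ points each. The equation $J=L$ has the solution
$$\Delta^2=\bar\Delta^2(L):=4L\Big(1+\sqrt{1+p/(sL)}\Big).$$
Multiplying $\Delta^2$ by $x>1$ multiplies $J$ by a factor between $x$ and $x^2$. A sharp threshold for $J$ is therefore a sharp threshold for $\Delta^2$. For $p\gg\log n$ there are two regimes.

- **The impossible regime: $J\le(1-\epsilon)\log(nK)$.** The worst-case error probability of every estimator tends to one.
- **The recoverable regime: $J\ge(1+\epsilon)\log(nK)$.** $K$-means succeeds with probability tending to one, for every configuration of centers.

The formula of [2] is $\bar\Delta^2(\log n)$. For $K=n^\gamma$, the true threshold is larger by a factor between $\sqrt{1+\gamma}$ and $1+\gamma$.

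For $p=O(\log n)$, the dimension limits how many near neighbors a center can have. Here $K$-means performs as well as a decoder that knows the centers, and the threshold is that decoder's worst-case threshold $\Delta_{\rm dec}^2$.

### 1.2 Equal Sizes: The Regimes

When the sizes are known, a point cannot change cluster unless another replaces it. This removes the factor $K$ inside the logarithm. For $K\le\sqrt n$ and $p\gg\log n$ there are three regimes, whose boundaries are sharp up to factors $1\pm\epsilon$.

- **$J<\log n$.** Recovery is impossible.
- **$\log n<J<\log(nK)$.** Balanced $K$-means succeeds, while ordinary $K$-means fails for some centers.
- **$J>\log(nK)$.** Both succeed.

| Sizes | Clusters | Dimension | Threshold for $\Delta^2$ | Result |
|---|---|---|---|---|
| Unknown | $K=o(n)$ | $p\gg\log n$ | $\bar\Delta^2(\log(nK))$ | Thms 2.1, 2.2 |
| Unknown | $K=o(n)$ | $p=O(\log n)$ | $\Delta^2_{\rm dec}$ | Cor 2.4 |
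| Unknown | $K=o(n)$ | $p\ll\log n$ | $8\log n$ | Cor 2.4 |
| Equal | $K\le\sqrt n$ | $p\gg\log n$ | $\bar\Delta^2(\log n)$ | Thms 3.1, 3.2 |
| Equal | $\sqrt n<K=o(n)$ | $p\gg\log n$ | between $\bar\Delta^2(\log n)$ and $\bar\Delta^2(2\log K)$ | Thms 3.1, 3.2 |

*Table 1. Thresholds up to factors $1+o(1)$. We do not determine the constant in the last row.*

### 1.3 Discussions

**Many clusters vs. few.** With few clusters, approximate recovery needs much less signal than exact recovery. One can then find a rough clustering with loose constants and refine it point by point. For $K=n^\gamma$, the two tasks need signal of the same order [5]. Partitions far from the truth must now be excluded with the right constant as well.

**Arbitrary centers.** The centers may form any packing, and the entries of the Gram matrix of the data are dependent. We condition on the empirical centers, after which the moment generating function of a competitor's excess cost has a closed form. A Markov chain on the clusters turns this form into a bound that involves only $\Delta$.

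**Statistics vs. computation.** Our estimators are exact minimizers of the $K$-means cost, and we make no claim about running time. Low-degree lower bounds indicate that efficient algorithms need a larger separation when $K$ and $p$ are both large [5, 6].

### 1.4 Related Work

**Recovery of labels.** Exponential error bounds are known for Lloyd's algorithm [13], spectral clustering [12] and semidefinite relaxations [7, 9]. Their signal requirements grow polynomially in $K$, so they do not reach the scale $J\asymp\log n$ when $K$ is polynomial in $n$.

**Estimation of centers.** Regev and Vijayaraghavan [16] identify $\sqrt{\log K}$ as the separation needed to learn the centers from polynomially many samples. Romanov, Bendory and Ordentlich [17] relate the estimation of random centers to channel decoding.

**Planted partitions.** Chen and Xu [3] analyze maximum likelihood for graphs with many planted clusters. They match each candidate cluster to a true one and count partitions through the misplaced vertices. We use this counting scheme and make its exponent sharp. For block models with logarithmically many communities, the semidefinite relaxation can miss the information threshold [10].

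**Coding and matching.** For known orthogonal centers, the value $8\log(nK)$ follows from the classical error exponent for orthogonal signals [8]. The gain from a one-to-one constraint over pointwise decisions is known in Gaussian matching [4].

### 1.5 Paper Organization and Notation

Sections 2 and 3 state the results for the two problems, and Section 4 lists what remains open. The proofs are in Sections 5 and 6. The appendices contain a counting lemma and the standard Gaussian inequalities (G1)–(G5).

**Notation.** We write $|\cdot|$ for Euclidean norm, Frobenius norm or cardinality. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. The constant $\epsilon\in(0,1)$ is fixed. The letter $C$ denotes constants that depend only on $R$ in Definition 1. We put $\Delta_{ab}=|\mu_a-\mu_b|$.

## 2 Main Results for Unknown Sizes

**Definition 1 (Gaussian clustering).** The true partition $\mathcal C^*=\{C_1,\dots,C_K\}$ of $[n]$ has sizes $n_a=|C_a|\in[s,\bar s]$. The centers satisfy $\Delta_{ab}\ge\Delta$ for $a\ne b$. For $i\in C_a$ we write $z_i=a$ and observe $X_i=\mu_a+E_i$. The parameters $K\ge2$, $p$, $s$, $\bar s$ and $\Delta$ may depend on $n$. Throughout, $s\to\infty$ arbitrarily slowly, and $\bar s\le Rs$ for a constant $R$.

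The minimax error is $\mathfrak E=\inf_{\hat{\mathcal C}}\sup_{\mu,\mathcal C^*}\mathbb P(\hat{\mathcal C}\ne\mathcal C^*)$. The lower bounds of this section need some freedom in the sizes:
$$K\ge6,\qquad s+1\le n/K\le(s+2\bar s)/3.\tag{2}$$
For example, (2) holds if $K\ge6$ and the sizes range over $(1\pm\delta_n)n/K$ with $\delta_n n/K\ge2$.

### 2.1 The Impossible Regime: Minimax Lower Bound

**Theorem 2.1 (Impossible).** *Assume (2) and $p/\log n\to\infty$. If $J\le(1-\epsilon)\log(nK)$, then $\mathfrak E\to1$.*

The obstruction is a single point that fits another cluster better than its own. There are of order $nK$ ways for this to happen.

**Comparison to previous work.** The lower bound of [2] has $\log n$ in place of $\log(nK)$ and concerns at most logarithmically many clusters. The bound of [5] allows general $K$ but does not give the sharp constant.

### 2.2 The Recoverable Regime: Optimal Algorithm

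For a nonempty $T\subseteq[n]$ with sample mean $\bar X_T$, let $\mathrm{cost}(T)=\sum_{i\in T}|X_i-\bar X_T|^2$.

> **Algorithm 1 ($K$-means).** Minimize $\sum_{T\in\mathcal C}\mathrm{cost}(T)$ over all partitions $\mathcal C$ of $[n]$ into $K$ nonempty sets.

**Theorem 2.2 ($K$-means).** *For any $p\ge1$, if $J\ge(1+\epsilon)\log(nK)$, then w.h.p. $\mathcal C^*$ is the unique minimizer in Algorithm 1. This holds uniformly over the centers and partitions in Definition 1.*

The algorithm needs to know $K$, but not $s$, $\Delta$ or the noise level.

**Comparison to previous work.** In [5], $K$-means is shown to succeed when $J$ exceeds a sufficiently large multiple of $\log n$. Theorems 2.1 and 2.2 identify the best multiple. For $K=n^{o(1)}$, our condition agrees with the sharp conditions of [2, 14].

### 2.3 The Low-Dimensional Setting

For $p=o(s\log n)$ we have a guarantee adapted to the individual configuration. Fix $\theta\in(0,1)$. Let $\mathcal D_\theta$ be the event that, for every $i$, the point $\theta\mu_{z_i}+E_i$ is strictly closer to $\theta\mu_{z_i}$ than to any other $\theta\mu_b$. On this event, a decoder that knows the centers succeeds even after they are shrunk by $\theta$.

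**Theorem 2.3 (Oracle property).** *Suppose $p=o(s\log n)$ and $\Delta^2\ge c\log n$ for a constant $c>0$. For every fixed $\theta\in(0,1)$,*
$$\mathbb P\big(\mathcal D_\theta\text{ holds and }\mathcal C^*\text{ is not the unique minimizer in Algorithm 1}\big)\to0.$$

Let $r_a(\mu)$ be the probability that $\mu_a+E_1$ lies outside the open Voronoi cell of $\mu_a$. Define
$$\Delta_{\rm dec}=\sup\Big\{\Delta:\ \tfrac1K\textstyle\sum_a r_a(\mu)\ge\tfrac1n\text{ for some $\Delta$-separated }\mu_1,\dots,\mu_K\in\mathbb R^p\Big\}.$$

**Corollary 2.4.** *Assume (2) and $p=o(s\log n)$. If $\Delta\ge(1+\epsilon)\Delta_{\rm dec}$, then Algorithm 1 succeeds w.h.p. If $\Delta\le(1-\epsilon)\Delta_{\rm dec}$, then $\liminf\mathfrak E\ge1/121$. Moreover,*
$$(8-o(1))\log n\le\Delta_{\rm dec}^2\le8\log(nK),$$
*and $\Delta^2_{\rm dec}=(8+o(1))\log n$ when $p=o(\log n)$.*

Since $s\to\infty$, the ranges $p\gg\log n$ and $p=o(s\log n)$ overlap and together cover all dimensions.

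## 3 Main Results for Equal Sizes

In this section $\bar s=s$ and $n=Ks$.

### 3.1 The Impossible Regime: Minimax Lower Bound

**Theorem 3.1 (Impossible).** *If $p/\log n\to\infty$ and $J\le(1-\epsilon)\log n$, then $\mathfrak E\to1$.*

The obstruction is now an exchange of two points.

### 3.2 The Recoverable Regime: Optimal Algorithm

> **Algorithm 2 (Balanced $K$-means).** Minimize $\sum_{T\in\mathcal C}\mathrm{cost}(T)$ over all partitions of $[n]$ into $K$ sets of size $s$.

**Theorem 3.2 (Balanced $K$-means).** *For any $p\ge1$, if $J\ge(1+\epsilon)\log\max\{n,K^2\}$, then w.h.p. $\mathcal C^*$ is the unique minimizer in Algorithm 2, uniformly over the centers.*

#### Converse for ordinary $K$-means

**Theorem 3.3 ($K$-means, Converse).** *If $p/\log n\to\infty$ and $J\le(1-\epsilon)\log(nK)$, then there are $\Delta$-separated centers for which w.h.p. $\mathcal C^*$ is not a minimizer in Algorithm 1.*

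For these centers, $\mathcal C^*$ is not optimal for any relaxation that enlarges the feasible set of Algorithm 1. This includes the semidefinite program of Peng and Wei [15].

**Comparison to previous work.** Chen and Yang [2] show that this program succeeds above $\bar\Delta^2(\log n)$ when $K=O(\log n/\log\log n)$. For $p\gg\log n$, that value remains the information threshold for exactly equal sizes up to $K=\sqrt n$. For $K=n^\gamma$ with any $\gamma\in(0,1)$, however, even exact $K$-means is strictly suboptimal.

## 4 Discussion and Future Work

For unknown, comparable sizes, we have characterized the threshold for $K=o(n)$ in every dimension and shown that $K$-means attains it. At $p\asymp\log n$ the characterization is not explicit, because evaluating $\Delta_{\rm dec}$ is an extremal problem about packings that we have not solved.

For equal sizes, the constant remains open when $K$ is polynomially larger than $\sqrt n$, and we have no matching bounds for $p=O(\log n)$. Bounded cluster sizes and very unequal sizes are also outside our results.

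## 5 Proofs for Unknown Sizes

Let $\hat\mu_a=\bar X_{C_a}$ be the empirical centers and $Z_i=X_i-\hat\mu_{z_i}$ the residuals. For a fixed true partition, $(Z_i)$ is independent of $(\hat\mu_a)$.

### 5.1 Proof of Theorem 2.1

Put $L=\log(nK)$. Increasing $\Delta$ shrinks the parameter space, so we may assume $J=(1-\epsilon)L$. Let $\Delta_0$ be the separation at which (1) equals $J_0=(1-\epsilon/2)L$. Then $\Delta_0/\Delta$ is at least a constant larger than one.

**The prior.** Draw the centers independently from $N(0,vI_p)$ with $v=\Delta_0^2/(2p)$. Since $p\gg\log n$, (G1) shows that they are $\Delta$-separated w.h.p.

Let $K_1=\lfloor K/6\rfloor\ge K/11$. Fix a list of admissible cluster sizes with $K_1$ entries equal to $s+1$ and another $K_1$ equal to $s$. Such a list exists because (2) gives
$$0\le n-Ks-K_1\le(K-2K_1)(\bar s-s).$$
Draw $\mathcal C^*$ uniformly among the partitions with these sizes.

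After integrating out the centers, the log-posterior of such a partition is, up to an additive constant,
$$\ell(\mathcal C)=\frac12\sum_{T\in\mathcal C}w_{|T|}\Big|\sum_{i\in T}X_i\Big|^2,\qquad w_k=\frac{v}{1+kv}.$$
The posterior mode minimizes the Bayes error. It therefore suffices to find, w.h.p., a partition with these sizes and $\ell(\mathcal C)>\ell(\mathcal C^*)$. By symmetry we fix $\mathcal C^*$.

Set
$$H^2=\Delta_0^2+2p/s,\qquad \rho_n=(v+1/s)\sqrt{p\log n},\qquad \xi_{ib}=\langle\hat\mu_b-\hat\mu_{z_i},Z_i\rangle.$$
Then
$$\Delta_0^2=2H\sqrt{2J_0},\qquad \rho_n=o(\Delta_0^2).\tag{3}$$
For the second relation, note that $v\sqrt{p\log n}=\frac12\Delta_0^2\sqrt{\log n/p}$. Also $J_0\ge\frac12\log n$ gives $\sqrt{p\log n}/s\le\Delta_0^2/\sqrt{8s}$.

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be disjoint families of $K_1\ge K/11$ clusters each, with sizes in $\{s,s+1\}$. Let $I$ and $I'$ be their sets of points. Then w.h.p.*

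*(a) $\max_{i\in I,\,b\in\mathcal B}\xi_{ib}\ge(1-o(1))H\sqrt{2\log(nK)}$;*

*(b) $\max_{i\in I,\,j\in I'}(\xi_{iz_j}+\xi_{jz_i})\ge(1-o(1))\,2H\sqrt{2\log n}$.*

*Proof.* Restrict the maxima to $s$ points per cluster, so that $|I|=|I'|=n_0=K_1s\asymp n$. By (G1), w.h.p. all distances between the empirical centers involved are $(1+o(1))H$. Condition on such centers, and let $H_-$ be the smallest distance.

We may represent $Z_i=E_i'-\bar E'_{z_i}$, where the $E_i'$ are independent standard Gaussians and $\bar E'_a$ is their average over $C_a$. The averages contribute $O(H\sqrt{\log n/s})$ to every $\xi_{ib}$ w.h.p., which is negligible. So we may replace $\xi_{ib}$ by $\xi'_{ib}=\langle\hat\mu_b-\hat\mu_{z_i},E_i'\rangle$.

Let $\eta_{ib}=(g_{i0}+g_{ib})/\sqrt2$, with all the $g$'s independent standard normal. Two distinct $\eta$'s have mean squared difference $1$ if they share $i$, and $2$ otherwise. The corresponding quantities for $\xi'$ are at least $H_-^2$ and $2H_-^2$. In (b), the contributions of $I$ and $I'$ are independent, so their squared increments add.

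By (G3), each expected maximum is thus at least $H_-$ times its counterpart for $\eta$. By (G4), each maximum is within $o(H\sqrt{\log n})$ of its mean w.h.p. It remains to bound the maxima for $\eta$.

Fix $\kappa\in(0,1)$. Take $x=(1-\kappa)\sqrt{\log(nK)}$ in (a) and $x=(1-\kappa)\sqrt{\log n}$ in (b). Let $q=\mathbb P(g\ge x)=e^{-(1+o(1))x^2/2}$, and let $Y$ count the index pairs for which all the $g$'s involved are at least $x$.

In (a), $\mathbb EY=n_0K_1q^2$ and
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{n_0K_1q^2}+\frac1{n_0q}\to0,$$
where we used $n\ge\sqrt{nK}$.

In (b), $\mathbb EY=n_0^2q^4$. Two pairs with one common point both count with probability $q^6$ if their other points lie in the same cluster, and $q^7$ otherwise. Hence
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{n_0^2q^4}+\frac{2s}{n_0^2q^2}+\frac2{n_0q}\to0.$$

So w.h.p. the two maxima for $\eta$ are at least $\sqrt2x$ and $2\sqrt2x$. Their negative parts have bounded expectation, so the same bounds hold for their means up to a factor $1-o(1)$. Finally, $\kappa$ is arbitrary. ∎

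Take for $\mathcal A$ the $K_1$ clusters of size $s+1$ and for $\mathcal B$ the $K_1$ clusters of size $s$. Moving a point $i$ from $a\in\mathcal A$ to $b\in\mathcal B$ preserves the list of sizes.

Let $A=s\hat\mu_a-Z_i$ and $B=s\hat\mu_b$ be the sums of the observations in $C_a\setminus\{i\}$ and $C_b$. Since $w_s-w_{s+1}=w_sw_{s+1}$, the move changes $\ell$ by
$$w_{s+1}\langle B-A,X_i\rangle+\tfrac12w_sw_{s+1}(|A|^2-|B|^2).$$
After division by $sw_{s+1}$, this is
$$\xi_{ib}+\Big[\langle\hat\mu_b,\hat\mu_a\rangle-|\hat\mu_a|^2+\frac{\langle Z_i,X_i\rangle}s+\frac{w_s}{2s}(|A|^2-|B|^2)\Big].$$
Both $A$ and $B$ have law $N(0,(s^2v+s)I_p)$. The bracket therefore has mean
$$-p\Big(v+\frac1{s+1}\Big)+\frac p{s+1}=-\frac{\Delta_0^2}2.$$
By (G2) and $sw_s\le1$, w.h.p. it is within $O(\rho_n)$ of its mean for all $(i,b)$. By (3) and Lemma 1(a), some move strictly increases $\ell$ w.h.p. ∎

### 5.2 Proof of Theorem 2.2

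For a partition $\mathcal C$ into $K$ nonempty sets, let $\Phi(\mathcal C)$ be its total cost minus that of $\mathcal C^*$. With $n_{aT}=|C_a\cap T|$, define
$$d_T=|T|-\sum_a\frac{n_{aT}^2}{|T|},\qquad d(\mathcal C)=\sum_{T\in\mathcal C}d_T.$$
The first lemma bounds the probability that one competitor beats the truth.

**Lemma 2.** *Suppose $J\ge\log n$. There is an event $\mathcal G$ of probability at least $1-2/n$ such that, for every $\mathcal C$,*
$$\mathbb P(\Phi(\mathcal C)\le0,\ \mathcal G)\le\exp\Big(-\tfrac12(1-13s^{-1/4})\,J\,d(\mathcal C)\Big).$$

The second lemma counts competitors. The *label* $a(T)$ of a set $T$ is the smallest index maximizing $n_{aT}$. The points of $T\setminus C_{a(T)}$ are *displaced*, and $m_T$ is their number.

Fix $\delta\in(0,1/8)$. Call $T$ *light* if $m_T\le\delta s$, and *heavy* otherwise. Let $m_1$ and $m_2$ be the numbers of displaced points in light and heavy sets, and let $m=m_1+m_2$. Only $\mathcal C^*$ has $m=0$.

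**Lemma 3.** *There is a sequence $\omega_n\to0$, depending only on $\delta$, $R$ and $s$, for which the following hold.*

*(a) $d_T\ge m_T$ for all $T$, and $d(\mathcal C)\ge2m_1+m_2-8\delta m$. At most $m/s$ labels are used more than once, and at most $2m/s$ sets carry such labels.*

*(b) At most $(nK)^{m_1}K^{m_2}n^{\omega_nm}$ partitions have given values $(m_1,m_2)$.*

*(c) If the true clusters and the competing sets all have size $s$, the bound in (b) improves to $n^{m_1}K^{m_2}n^{\omega_nm}$.*

We prove Lemma 2 below and Lemma 3 in Appendix A. To deduce the theorem, put $L=\log(nK)$, $\delta=\epsilon/64$ and $x=m_1+m_2/2\ge m/2$.

Since $K\le e^{L/2}$, there are at most $e^{Lx}n^{\omega_nm}$ partitions with given $(m_1,m_2)$. Each has $d(\mathcal C)/2\ge(1-8\delta)x$. For large $n$, Lemma 2 bounds the probability for each by $e^{-(1+\epsilon/2)Lx}$. Therefore
$$\mathbb P\big(\exists\,\mathcal C\ne\mathcal C^*:\Phi(\mathcal C)\le0\big)\le\frac2n+\sum_{m\ge1}(m+1)\,n^{(\omega_n-\epsilon/4)m}\to0.\tag{4}$$
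This proves the theorem. ∎

#### 5.2.1 Proof of Lemma 2

We may assume $13s^{-1/4}<1$.

**The event.** Let $\zeta=6/\sqrt s$. Let $\mathcal G$ be the event that
$$\Big||\hat\mu_a-\hat\mu_b|^2-\mathbb E|\hat\mu_a-\hat\mu_b|^2\Big|\le\zeta\Delta\Delta_{ab}\quad\text{for all }a\ne b.\tag{5}$$
The noise in $\hat\mu_a-\hat\mu_b$ has variance at most $2/s$ per coordinate. By (G1), with probability at least $1-4n^{-3}$ the left side of (5) is at most
$$4\sqrt{3\log n/s}\,\Delta_{ab}+4\sqrt{3p\log n}/s+12\log n/s.$$
The assumption $J\ge\log n$ gives $\Delta^2\ge8\log n$ and $\Delta^4\ge16p\log n/s$. So this quantity is at most $(\sqrt6+\sqrt3+\frac32)\Delta\Delta_{ab}/\sqrt s\le\zeta\Delta\Delta_{ab}$. A union bound gives $\mathbb P(\mathcal G)\ge1-2/n$.

**The conditional moment generating function.** Let $X$ be the $n\times p$ data matrix. Let $U_*,U\in\mathbb R^{n\times K}$ have as columns the normalized indicators of the sets in $\mathcal C^*$ and $\mathcal C$. Put $W=U_*^\top X$, whose rows are $\sqrt{n_a}\,\hat\mu_a$. Then
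$$\Phi=|W|^2-|U^\top X|^2,\qquad U^\top X=MW+U^\top Z,\qquad M=U^\top U_*.$$
The columns of $U^\top Z$ are independent $N(0,I-MM^\top)$ vectors, independent of $W$.

Let $\Gamma=M^\top M$, and let $\sigma_1,\dots,\sigma_K\in[0,1]$ be the eigenvalues of $\Lambda=I-\Gamma$. The singular value decomposition of $M$ shows that, given $W$, the variable $\Phi$ has the law of
$$\sum_{j=1}^K\Big(|y_j|^2-\big|\sqrt{1-\sigma_j}\,y_j+\sqrt{\sigma_j}\,g_j\big|^2\Big).$$
Here the $y_j$ are the rows of $W$ in an eigenbasis of $\Lambda$, and the $g_j$ are independent $N(0,I_p)$ vectors. For $\theta\sigma<1$ we have
$$\mathbb E\exp\Big(\frac\theta2|u+\sqrt\sigma g|^2\Big)=(1-\theta\sigma)^{-p/2}\exp\Big(\frac{\theta|u|^2}{2(1-\theta\sigma)}\Big).$$
Hence, for $0<\theta<1/2$ and $F=\Lambda(I-\theta\Lambda)^{-1}$,
$$\log\mathbb E\big[e^{-\theta\Phi/2}\mid W\big]=-\frac p2\sum_j\log(1-\theta\sigma_j)-\frac{\theta(1-\theta)}2\operatorname{tr}(W^\top FW).\tag{6}$$

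**A Markov chain on the clusters.** Define
$$\Pi_{ab}=\sum_{T\in\mathcal C}\frac{n_{aT}n_{bT}}{n_a|T|}.$$
This matrix is stochastic and reversible with respect to the weights $(n_a)$, and $\Gamma_{ab}=\sqrt{n_a/n_b}\,\Pi_{ab}$. It follows that, for $k\ge1$,
$$\operatorname{tr}\big(W^\top(I-\Gamma^k)W\big)=\frac12\sum_{a,b}n_a(\Pi^k)_{ab}|\hat\mu_a-\hat\mu_b|^2.\tag{7}$$
Put $W_0=\mathbb EW$ and
$$S=\operatorname{tr}(W_0^\top\Lambda W_0)=\frac12\sum_{a,b}n_a\Pi_{ab}\Delta_{ab}^2.$$
Since $d:=d(\mathcal C)=\sum_an_a(1-\Pi_{aa})$, we have
$$S\ge\Delta^2d/2,\qquad\operatorname{tr}\Lambda\le d/s.\tag{8}$$

The triangle inequality along a stationary path of length $k$ gives
$$\sum_{a,b}n_a(\Pi^k)_{ab}\Delta_{ab}\le k\sum_{a,b}n_a\Pi_{ab}\Delta_{ab}\le\frac{2kS}\Delta.$$
So on $\mathcal G$, the quantity (7) is within $\zeta kS$ of its expectation.

For $t\in[0,1]$,
$$\frac{1-t}{1-\theta+\theta t}=\sum_{k\ge1}c_k(1-t^k),\qquad c_k=\frac1{(1-\theta)^2}\Big(\frac{-\theta}{1-\theta}\Big)^{k-1}.$$
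Thus $F=\sum_kc_k(I-\Gamma^k)$, and $\sum_kk|c_k|=(1-2\theta)^{-2}$. Moreover $F\succeq\Lambda$, so $\mathbb E\operatorname{tr}(W^\top FW)\ge S+p\operatorname{tr}F$. On $\mathcal G$ we obtain
$$\operatorname{tr}(W^\top FW)\ge(1-\zeta')S+p\operatorname{tr}F,\qquad\zeta'=\frac\zeta{(1-2\theta)^2}.\tag{9}$$

**The exponent.** For $t=\theta\sigma_j$ we have $\log(1-t)\ge-t-\frac{t^2}{2(1-t)}$. Since $1-\theta\ge\frac12$, this gives
$$\log(1-t)+\frac{(1-\theta)t}{1-t}\ge-\theta t.$$
Combine this with (6), (8) and (9). If $\zeta'\le1$, then on $\mathcal G$
$$\begin{aligned}\log\mathbb E\big[e^{-\theta\Phi/2}\mid W\big]&\le-\frac{\theta(1-\theta)}2(1-\zeta')S+\frac{p\theta^2}2\operatorname{tr}\Lambda\\&\le-\frac d4\Big[\theta\Delta^2-\theta^2\Big(\Delta^2+\frac{2p}s\Big)-\zeta'\theta\Delta^2\Big].\end{aligned}$$
Choose
$$\theta=\frac{(1-s^{-1/8})\Delta^2}{2(\Delta^2+2p/s)}.$$
Then $1-2\theta\ge s^{-1/8}$, so $\zeta'\le6s^{-1/4}$. The bracket is at least $2J(1-s^{-1/4})-4J\zeta'\ge2J(1-13s^{-1/4})$. Since $\mathcal G$ is determined by $W$, Markov's inequality completes the proof. ∎

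### 5.3 Proof of Theorem 2.3

For a nonempty $T\subseteq[n]$, let $\bar\mu_T$ be the average of $\mu_{z_i}$ over $i\in T$. Define
$$S_T=\sum_{i\in T}|\mu_{z_i}-\bar\mu_T|^2,\qquad D(T)=\mathrm{cost}(T)-\sum_{i\in T}|E_i|^2.$$
Then $\Phi(\mathcal C)=\sum_{T\in\mathcal C}D(T)-\sum_aD(C_a)$, and $S_T\ge\Delta^2d_T/2\ge\Delta^2m_T/2$.

The next lemma controls all sets at once. As in converse arguments for channel coding, it rests on a change of measure and the disjointness of the decoding cells.

**Lemma 4.** *There is a sequence $b_n=o(s\log n)$ such that, outside an event of probability $1/n$, the event $\mathcal D_\theta$ implies*
$$D(T)\ge\frac{1-\theta}2S_T-b_n\quad\text{for all nonempty }T\subseteq[n].$$

*Proof.* For $\nu\in\mathbb R^p$, let
$$\psi_i(\nu)=\exp\big(\langle\nu-\theta\mu_{z_i},E_i\rangle-\tfrac12|\nu-\theta\mu_{z_i}|^2\big).$$
Fix $T$ of size $k$. Put $G=\sum_{i\in T}\langle\mu_{z_i}-\bar\mu_T,E_i\rangle$ and $h=\sum_{i\in T}E_i$, so that $D(T)=S_T+2G-|h|^2/k$. We have
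$$\prod_{i\in T}\psi_i(\theta\bar\mu_T+x)=\exp\Big(-\theta G-\frac{\theta^2}2S_T+\langle x,h\rangle-\frac k2|x|^2\Big).$$
With $v_k=\theta/((1-\theta)k)$, Gaussian integration gives
$$\mathbb E_{\nu\sim N(\theta\bar\mu_T,v_kI)}\prod_{i\in T}\psi_i(\nu)=(1-\theta)^{p/2}\exp\Big(-\frac\theta2D(T)+\frac{\theta(1-\theta)}2S_T\Big).$$

Some center satisfies $|\mu_a-\bar\mu_T|^2\le S_T/k$. For this $a$, the density of $N(\theta\bar\mu_T,v_kI)$ divided by that of $N(\theta\mu_a,3v_kI)$ is at most
$$3^{p/2}\exp\Big(\frac{\theta^2|\mu_a-\bar\mu_T|^2}{4v_k}\Big)\le3^{p/2}e^{\theta(1-\theta)S_T/4}.$$
Consequently,
$$\exp\Big(-\frac\theta2D(T)+\frac{\theta(1-\theta)}4S_T\Big)\le\Big(\frac3{1-\theta}\Big)^{p/2}\sum_{a=1}^K\mathbb E_{\nu\sim N(\theta\mu_a,3v_kI)}\prod_{i\in T}\psi_i(\nu).\tag{10}$$
The laws of $\nu$ on the right depend on $T$ only through $k$.

Let $\mathcal V_a$ be the open Voronoi cell of $\theta\mu_a$ among the shrunken centers. For each fixed $\nu$,
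$$\mathbb E\big[\psi_i(\nu)\mathbf 1\{\theta\mu_{z_i}+E_i\in\mathcal V_{z_i}\}\big]=\mathbb P(\nu+E_i\in\mathcal V_{z_i}).$$
The cells are disjoint, so these numbers sum over $i$ to at most $Rs$. By independence,
$$\sum_{|T|=k}\mathbb E\Big[\mathbf 1_{\mathcal D_\theta}\prod_{i\in T}\psi_i(\nu)\Big]\le\frac{(Rs)^k}{k!}.$$
Thus the left side of (10), multiplied by $\mathbf 1_{\mathcal D_\theta}$ and summed over all $T$, has expectation at most $B_n=Ke^{Rs}(3/(1-\theta))^{p/2}$. Markov's inequality proves the claim with $b_n=(2/\theta)\log(nB_n)=o(s\log n)$. ∎

Put $p'=p+\log n=o(s\log n)$ and $h_a=\sum_{i\in C_a}E_i$. By (G1) and union bounds, w.h.p. the following hold for all $a,b,i$, all $I\subseteq[n]$ and all choices of signs:
$$\begin{gathered}|h_a|^2\le Csp',\qquad|\langle h_a,\mu_b-\mu_a\rangle|\le C\sqrt{s\log n}\,\Delta_{ab},\\|\langle h_a,E_i\rangle|\le C\big(p'+\sqrt{sp'\log n}\big),\qquad\Big|\sum_{j\in I}\pm E_j\Big|^2\le C|I|(p+|I|\log n).\end{gathered}\tag{11}$$
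For the third bound, condition on $E_i$ and separate the term $|E_i|^2$ if $i\in C_a$.

Assume (11), $\mathcal D_\theta$ and the conclusion of Lemma 4. Fix a small $\delta\in(0,1/8)$ and a partition $\mathcal C\ne\mathcal C^*$. Call $T\in\mathcal C$ *regular* if $k_T:=|T\triangle C_{a(T)}|\le\delta s$.

**Regular sets.** Let $T$ be regular with label $a$. Put
$$V_T=\sum_{i\in T\setminus C_a}\Delta_{az_i}^2,\qquad u=\sum_{i\in T\setminus C_a}(\mu_{z_i}-\mu_a),\qquad y=\sum_{i\in T\setminus C_a}E_i-\sum_{i\in C_a\setminus T}E_i.$$
Expanding the costs around $\mu_a$ gives
$$D(T)-D(C_a)=\sum_{i\in T\setminus C_a}\big(|X_i-\mu_a|^2-|E_i|^2\big)-\Big[\frac{|h_a+u+y|^2}{|T|}-\frac{|h_a|^2}{n_a}\Big].$$
On $\mathcal D_\theta$ we have $2\langle\mu_{z_i}-\mu_a,E_i\rangle\ge-\theta\Delta_{az_i}^2$, so the sum is at least $(1-\theta)V_T$.

Since $|T|\ge s/2$, the bracket is at most
$$\frac{2k_T|h_a|^2}{s^2}+\frac4s\Big(|\langle h_a,u\rangle|+|\langle h_a,y\rangle|+|u|^2+|y|^2\Big)\le(C\delta+o(1))(V_T+k_T\log n).$$
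The last step uses (11), $|u|^2\le\delta sV_T$ and $\Delta^2\ge c\log n$. Since $V_T\ge m_T\Delta^2$, for small $\delta$ and large $n$ we get
$$D(T)-D(C_a)\ge\frac{1-\theta}4\Delta^2m_T-(C\delta+o(1))k_T\log n.\tag{12}$$

**Summation.** If the label of $T$ is used only once, every point of $T\triangle C_{a(T)}$ is displaced. The sum of $k_T$ over such sets is therefore at most $2m$. By Lemma 3(a), the sum of $k_T$ over all regular sets is at most $3m$, and at most $4m/(\delta s)$ sets are irregular.

Regular sets have distinct labels, and $D(C_a)=-|h_a|^2/n_a\le0$ for every $a$. Apply (12) to the regular sets and Lemma 4 to the others:
$$\Phi(\mathcal C)\ge\frac{1-\theta}4\Delta^2m-3(C\delta+o(1))m\log n-\frac{4m}{\delta s}b_n.$$
If $\delta$ is small in terms of $c$, $\theta$ and $R$, this is positive for all $m\ge1$ once $n$ is large. ∎

### 5.4 Proof of Corollary 2.4

Equally spaced centers on a line have $r_a\ge\mathbb P(N(0,1)>\Delta/2)$, which gives the lower bound on $\Delta_{\rm dec}$. The union bound $r_a\le Ke^{-\Delta^2/8}$ gives the upper bound. For $p=o(\log n)$, use instead $r_a\le\mathbb P(|E_1|\ge\Delta/2)$ and (G1).

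If $\mu$ is $\varrho$-separated, each Voronoi cell is convex and contains the open ball of radius $\varrho/2$ about its center. Its dilation by $1+\epsilon$ about that center contains its $(\epsilon\varrho/2)$-neighborhood. By (G5),
$$r_a((1+\epsilon)\mu)\le e^{-\epsilon^2\varrho^2/8}\,r_a(\mu)\quad\text{whenever }r_a(\mu)\le\tfrac12.\tag{13}$$
Since $\epsilon$ is arbitrary, it suffices to treat $\Delta\ge(1+\epsilon)^3\Delta_{\rm dec}$ and $\Delta=(1+\epsilon)^{-2}\Delta_{\rm dec}$.

**Achievability.** The configuration $\mu'=(1+\epsilon)^{-2}\mu$ has separation at least $(1+\epsilon)\Delta_{\rm dec}$, which exceeds $\sqrt{8\log n}$ for large $n$. Hence $\sum_ar_a(\mu')<K/n\le1/2$. With $\theta=1/(1+\epsilon)$, inequality (13) gives
$$\mathbb P(\mathcal D_\theta^c)\le Rs\,(K/n)\,n^{-\epsilon^2}\to0.$$
Theorem 2.3 now applies.

**Converse.** By the definition of $\Delta_{\rm dec}$, there is a $\Delta$-separated $\mu$ with $\sum_ar_a((1+\epsilon)\mu)\ge K/n$. Either some $r_a(\mu)$ exceeds $1/2$, or (13) applies to every $a$. In both cases $s\sum_ar_a(\mu)\to\infty$.

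Reveal $\mu$, and draw the labeling uniformly among those whose cluster sizes are a rearrangement of the list in Section 5.1. Generate $s$ points per center independently of this rearrangement. W.h.p. one of these points, from a center $a$, is strictly closer to another center $b$.

For the first such pair, $n_a=s+1$ and $n_b=s$ with probability at least $(K_1/K)^2\ge1/121$. Relabeling the point then increases the likelihood and stays within the support of the prior. So every estimator of the labels errs with probability at least $1/121-o(1)$.

Finally, the true partition determines the labels w.h.p. Indeed, assigning each $\hat\mu_a$ to its nearest center fails with probability at most $K^2e^{-s\Delta^2/8}=o(1)$. The same lower bound therefore holds for estimating the partition. ∎

## 6 Proofs for Equal Sizes

### 6.1 Proof of Theorem 3.1

Use the construction of Section 5.1 with $L=\log n$ and all sizes equal to $s$. Relation (3) still holds. Let $\mathcal A$ and $\mathcal B$ be disjoint families of $\lfloor K/2\rfloor$ clusters each.

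For $i\in C_a$ and $j\in C_b$, the sums of the other observations in the two clusters are $A=(s-1)\hat\mu_a-Z_i$ and $B=(s-1)\hat\mu_b-Z_j$. Exchanging $i$ and $j$ changes $\ell$ by $w_s\langle B-A,X_i-X_j\rangle$. After division by $(s-1)w_s$, this is
$$\xi_{ib}+\xi_{ja}+\Big[\frac{\langle Z_i-Z_j,X_i-X_j\rangle}{s-1}-|\hat\mu_a-\hat\mu_b|^2\Big].$$
The bracket has mean $2p/s-H^2=-\Delta_0^2$. By (G2), w.h.p. it is within $O(\rho_n)$ of its mean for all pairs. By (3) and Lemma 1(b), some exchange strictly increases $\ell$ w.h.p. ∎

### 6.2 Proof of Theorem 3.2

Put $L=\log\max\{n,K^2\}$. By Lemma 3(c), at most $e^{L(m_1+m_2/2)}n^{\omega_nm}$ balanced partitions have given values $(m_1,m_2)$. Since $J\ge(1+\epsilon)L$ and $L\ge\log n$, the union bound (4) applies unchanged. ∎

### 6.3 Proof of Theorem 3.3

Draw the centers as in Section 5.1 with $L=\log(nK)$, and take $\mathcal A,\mathcal B$ as in Section 6.1. Moving $i$ from $C_a$ to $C_b$ changes the total cost by
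$$\frac s{s+1}|X_i-\hat\mu_b|^2-\frac s{s-1}|Z_i|^2=\frac s{s+1}\Big(\Big[|\hat\mu_a-\hat\mu_b|^2-\frac{2|Z_i|^2}{s-1}\Big]-2\xi_{ib}\Big).$$
The bracket has mean $\Delta_0^2$, and w.h.p. it is within $O(\rho_n)$ of this value for all $(i,b)$. By (3) and Lemma 1(a), some move strictly decreases the cost w.h.p.

The random centers are $\Delta$-separated w.h.p. By averaging, the conclusion holds for some fixed $\Delta$-separated centers. ∎

## Appendix A Proof of Lemma 3

Let $j_a$ be the number of sets with label $a$, and let $N$ be the number of unused labels. If $j_a=0$, every point of $C_a$ is displaced, so $N\le m/s$. Since $\sum_aj_a=K$, we have $\sum_{a:j_a\ge2}(j_a-1)=N$. Thus at most $N$ labels are repeated, and at most $2N$ sets carry them.

**Part (a).** The sum $\sum_an_{aT}^2$ is at most $(|T|-m_T)|T|$, and also at most $(|T|-m_T)^2+m_T^2$. Hence
$$d_T\ge m_T,\qquad d_T\ge2m_T-2m_T^2/|T|.$$
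A light set with $|T|\ge s/2$ therefore has $d_T\ge(2-4\delta)m_T$.

If $|T|<s/2$, then either its label is repeated or at least $s/2$ points of $C_{a(T)}$ are displaced. So there are at most $4m/s$ such sets, and the light ones contain at most $4\delta m$ displaced points. Using $d_T\ge m_T$ for these sets and for the heavy sets gives $d(\mathcal C)\ge2m_1+m_2-8\delta m$.

**Part (b).** A partition is determined by the following five choices.

1. *The vector $(j_a)$.* Listing the $N$ unused labels and the $N$ excess labels gives at most $(m+1)n^{2m/s}$ choices. Name the sets with label $a$ as $(a,1),\dots,(a,j_a)$.
2. *The heavy sets and their numbers $m_T$.* There are at most $m/(\delta s)$ heavy sets, giving at most $(m+1)n^{2m/(\delta s)}$ choices.
3. *The displaced points of each heavy set.* Since $m_T>\delta s$ and $n\le RKs$, there are at most $\prod_{T\text{ heavy}}\binom n{m_T}\le(eRK/\delta)^{m_2}$ choices.
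4. *The displaced points of the light sets, with their destinations.* There are at most $(nK)^{m_1}$ choices.
5. *The destinations of the other points.* Each remaining point of $C_a$ goes to one of $j_a$ sets, giving at most $\prod_{a:j_a\ge2}j_a^{Rs}\le2^{RsN}\le2^{Rm}$ choices.

The product is at most $(nK)^{m_1}K^{m_2}C_\delta^m\,n^{4m/(\delta s)}$, where $C_\delta$ depends only on $\delta$ and $R$. Since $s\to\infty$, this proves (b).

**Part (c).** We improve the count in step 4. Call $a$ *ordinary* if $j_a=1$ and the set $T_a$ with label $a$ is light. Steps 1 and 2 determine which labels are ordinary. At most $3m/(\delta s)$ labels are not, and their true clusters contain at most $3m/\delta$ points.

Let $P$ be the set of the $m_1$ points displaced into light sets. Let $P_0\subseteq P$ consist of those whose true label is ordinary, and put $t=|P_0|$. For given $t$, there are at most $2^{3m/\delta}n^t/t!$ choices of $P$.

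For ordinary $a$ we have $|T_a|=|C_a|$, so $T_a$ receives as many displaced points as $C_a$ loses. All the points it receives belong to $P$. Hence there is an injection $\pi:P_0\to P$ with $\pi(i)\in T_{z_i}$ for every $i\in P_0$.

There are at most $m_1^t$ injections, and each fixes the destinations of $t$ points of $P$. The other destinations can be chosen in at most $K^{m_1-t}\le n^{m_1-t}$ ways. So step 4 has at most
$$2^{3m/\delta}\,n^{m_1}\sum_{t\ge0}\frac{m_1^t}{t!}=2^{3m/\delta}e^{m_1}n^{m_1}$$
choices, which proves (c). ∎

## Appendix B Gaussian Inequalities

The chi-square bounds in (G1) are from [11]. For (G3)–(G5), see [1].

**(G1)** For $x>0$, $\mathbb P(N(0,1)\ge\sqrt{2x})\le e^{-x}$. Also $\mathbb P(\chi_p^2-p\ge2\sqrt{px}+2x)\le e^{-x}$ and $\mathbb P(p-\chi_p^2\ge2\sqrt{px})\le e^{-x}$.

**(G2)** Suppose the coordinate pairs of $u,y\in\mathbb R^p$ are i.i.d., centered and jointly Gaussian, with standard deviations $\sigma_u,\sigma_y$. If $p\ge\log n$, then with probability at least $1-4n^{-3}$,
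$$|\langle u,y\rangle-\mathbb E\langle u,y\rangle|\le C\sigma_u\sigma_y\sqrt{p\log n}.$$
This follows by applying (G1) to $|u/\sigma_u\pm y/\sigma_y|^2$.

**(G3)** (Sudakov–Fernique.) If finite centered Gaussian families satisfy $\mathbb E(\xi_t-\xi_{t'})^2\ge\mathbb E(\eta_t-\eta_{t'})^2$ for all $t,t'$, then $\mathbb E\max_t\xi_t\ge\mathbb E\max_t\eta_t$.

**(G4)** If a finite centered Gaussian family has variances at most $\sigma^2$, its maximum differs from its mean by more than $x\sigma$ with probability at most $2e^{-x^2/2}$.

**(G5)** (Gaussian isoperimetry.) Let $Q(x)=\mathbb P(N(0,1)>x)$. If a standard Gaussian vector misses a set with probability $Q(x)$, it misses the $t$-neighborhood of that set with probability at most $Q(x+t)$. For $x,t\ge0$, $Q(x+t)\le e^{-t^2/2}Q(x)$.
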